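\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{main}{Main Theorem}
\newcommand{\Cut}{\operatorname{Cut}}

\begin{document}
\title{Short Proofs of Bounds on Approximate Equilibria\\ in Spatial Competition on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ candidates take distinct positions in $[0,1]$, and that voters with a bounded density each support the closest one. In an $\epsilon$-equilibrium, nobody can gain more than an $\epsilon$ share of the electorate by moving. Bhaskar and Pyne showed that, as the minimum distance between candidates tends to zero, the worst-case value of $\epsilon$ for $m\ge3$ lies between $1/(m+3)$ and $1/(m+1)$. For three candidates they showed that it is $1/6$, and that the best-case value is $1/12$. We derive each of these bounds in a few lines, algorithms included, by comparing a profile with the one obtained by adding or deleting a candidate.

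The same two comparisons shorten the proof of their $1/7$ bound for three candidates who may share a position. With a separate fixed-point argument, they also close the gap for distinct positions: the worst-case value is $1/(m+3)$ for every $m\ge3$. This last result concerns existence only.
\end{abstract}

\section{Introduction}

A candidate who changes his platform wins some voters and loses others. In the model of Hotelling~\cite{Hot} and Downs~\cite{Dow}, platforms and voters are points of an interval, and each vote goes to the closest platform. With three or more candidates the resulting game often has no pure equilibrium~\cite{EL}. Bhaskar and Pyne~\cite{BP} measured this failure by asking how small the largest gain from a move can be made. They determined the answer for three candidates, and nearly determined it in general.

This paper gives simpler proofs of their bounds. We avoid following the boundaries of a candidate's support as he moves. For upper bounds, we observe that he gains no more than a newcomer would win at his destination. For lower bounds, we delete him, and observe that he can take nearly all the votes on either side of any remaining candidate.

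\subsection{Related Work}

The closest work is~\cite{BP}, whose theorem numbers we quote from the arXiv version. We know of no other proof of its results. A student report by Suleiman~\cite{Sul} also takes up the problem. In a later paper, Bhaskar and Pyne~\cite{BP2} give algorithms for finding equilibria of a given instance, and cite $1/(m+1)$ as the general guarantee. Fournier~\cite{Fou} constructs approximate equilibria on networks, for regular densities and sufficiently many players.

Both of our lemmas have antecedents. Lemma~\ref{lem:delete} is an approximate form of Eaton and Lipsey's condition that no firm's market be smaller than another firm's half-market~\cite{EL}. Confining a newcomer to a region of small mass is the $\epsilon$-net argument from Voronoi games~\cite{BDMS}; Lemma~\ref{lem:add}(a) transfers it to a candidate who relocates. The distinction between near and far moves in Lemma~\ref{lem:add}(b) appears in~\cite{BP} and in~\cite[Proposition~1]{BP2}. Section~\ref{sec:tight} uses the best payoff of a newcomer in an interval, as~\cite{BP2} does. It was also guided by Greenberg and Weber's equilibria~\cite{GW}, in which every party meets a quota and no entrant can, although we do not use their theorem.

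\subsection{Our Contribution}

We reprove the following result. Here $M$ bounds the voter density, and $\delta$ is the minimum distance allowed between candidates.

\begin{main}[Bhaskar and Pyne~\cite{BP}]
For bounded densities and sufficiently small $\delta>0$:
\begin{enumerate}[label=(\roman*),nosep]
\item With three candidates, every $\epsilon$-equilibrium has $\epsilon\ge 1/12-M\delta$, and some density has a $1/12$-equilibrium.
\item With three candidates, a $(1/6+M\delta)$-equilibrium can be computed for every density.
\item With $m$ candidates, a $1/(m+1)$-equilibrium can be computed for every density.
\item For $m\ge3$ and $\epsilon<1/(m+3)$, some density has no $\epsilon$-equilibrium once $\delta$ is small.
\end{enumerate}
The algorithms take polynomial time, given the oracle of Section~\ref{sec:prelim}.
\end{main}

The proof is complete at the end of Section~\ref{sec:m}. The profiles in (ii) and (iii), the deviations behind the lower bounds, and the idea of a logarithmic distribution all come from~\cite{BP}. What changes is the analysis, as Table~\ref{tab} describes.

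\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{5.9cm}|p{5.3cm}|}
\hline
Bound & Proof in~\cite{BP} & Proof here\\ \hline
$\le 1/(m+1)$ & Cases on the destination and on the mover's new boundary & No cases: all new voters lie in one gap\\ \hline
$\ge 1/(m+3)$ & Accounting for three consecutive candidates before and after a move & One inequality for all gaps\\ \hline
$\ge 1/12$ & Three claims, each with its own deviation & Lemma~\ref{lem:delete} with $k=1,2,3$\\ \hline
$\le 1/12$ & Piecewise linear density & Step function on six equal intervals\\ \hline
$\le 1/6$ & A separate check for each candidate & One criterion\\ \hline
$\le 1/7$ (variant) & A global best response and five subcases, two of which split again & Three cases and one bisection\\ \hline
\end{tabular}
\caption{The original proofs and the present ones.}\label{tab}
\end{table}

Two further applications follow, neither of which is needed for the Main Theorem. Section~\ref{sec:variant} reproves the $1/7$ bounds for three candidates who may share a position. Our construction needs only the standard oracle, so it answers an algorithmic question of~\cite{BP} up to an arbitrarily small additive error. Section~\ref{sec:tight} shows that the constant in (iv) is optimal for every $m\ge3$. To our knowledge, this is new for general $m$.

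\section{Preliminaries and Notation}\label{sec:prelim}

The voters form a probability measure $\mu$ on $[0,1]$, with density at most $M$ and distribution function $F$. A \emph{profile} $X$ consists of positions $x_1<\dots<x_m$ at least $\delta$ apart, and $X_{-k}$ is $X$ with candidate $k$ deleted. As in~\cite{BP}, we assume $M\delta<10^{-3}$. We also allow $\delta=0$, which requires only that positions be distinct.

The \emph{cell} of candidate $k$ is the interval of voters closest to $x_k$, and its mass is his utility $U_k$. Tied voters have mass zero and are ignored. The point $x_k$ divides the cell into a left and a right \emph{half}, with masses $U_k^L$ and $U_k^R$. The positions divide $[0,1]$ into \emph{gaps}, with masses $g_0,\dots,g_m$ from left to right. Each of the two outer gaps is a single half. An inner gap $[x,y]$ consists of two \emph{inner halves}: the right half of $x$ and the left half of $y$. Their masses are
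\[
R(x,y)=\mu\big[x,\tfrac{x+y}2\big]\qquad\text{and}\qquad L(x,y)=\mu\big[\tfrac{x+y}2,y\big].
\]

\begin{definition}
A profile is an \emph{$\epsilon$-equilibrium} if no candidate gains more than $\epsilon$ by moving to a vacant point at distance at least $\delta$ from the other candidates.
\end{definition}

The definition in~\cite{BP} takes the limit $\delta\to0$. We keep the dependence on $\delta$ explicit, so that the limit can be read off. Algorithms use real arithmetic and the oracle of~\cite{BP}, which evaluates $F$ and returns a point $\Cut(x,v)\ge x$ with $\mu[x,\Cut(x,v)]=v$ when one exists.

\begin{lemma}[Adding a candidate]\label{lem:add}
Suppose candidate $k$ moves to a vacant point $y$ in a gap $G$ of $X$.
\begin{enumerate}[label=(\alph*),nosep]
\item He gains at most what a newcomer at $y$ would win against all of $X$, which is at most $\mu(G)$.
\item If $x_k$ is an endpoint of $G$, he gains at most the mass of his neighbour's half in $G$, taken to be zero for an outer gap. Otherwise his new utility is at most $\mu(G)$.
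\end{enumerate}
\end{lemma}

\begin{proof}
A voter who switches to $k$ prefers $y$ to her former favourite, and hence to every point of $X$. So she lies in $G$, outside the old cell of $k$. If $x_k$ is not an endpoint of $G$, the candidates bounding $G$ stay in place, and his entire new cell lies in $G$.
\end{proof}

By (b), a profile is an $\epsilon$-equilibrium whenever
\begin{equation}\label{eq:crit}
\text{every inner half has mass at most }\epsilon,\qquad\text{and}\qquad \max_j g_j\le\epsilon+\min_k U_k .
\end{equation}

\begin{lemma}[Deleting a candidate]\label{lem:delete}
If $X$ is an $\epsilon$-equilibrium, every half of $X_{-k}$ has mass at most $U_k+\epsilon+M\delta$.
\end{lemma}

\begin{proof}
This is immediate for a half of length at most $\delta$. Candidate $k$ may move into any longer half, at distance $\delta$ from its owner (arbitrarily close if $\delta=0$). He then wins every voter of that half who is not between the two of them.
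\end{proof}

\section{Approximate Equilibria for Three Candidates}\label{sec:three}

We start with the bound that holds for all densities.

\begin{theorem}\label{thm:12}
With three candidates, every $\epsilon$-equilibrium has $\epsilon\ge\frac1{12}-M\delta$.
\end{theorem}

\begin{proof}
Put $\epsilon'=\epsilon+M\delta$ and apply Lemma~\ref{lem:delete}. The half $[0,x_2]$ of $X_{-1}$ has mass $U_1+U_2^L$, so $U_2^L\le\epsilon'$. Symmetrically, $U_2^R\le\epsilon'$. The four halves of $X_{-2}$ cover $[0,1]$, so $1\le4(U_2+\epsilon')\le12\epsilon'$.
\end{proof}

Equality in this argument dictates the masses of all six halves, and so suggests an example.

\begin{theorem}\label{thm:ex}
Some bounded density has a $\frac1{12}$-equilibrium with three candidates.
\end{theorem}

\begin{proof}
Count votes in twelfths. Spread masses $3,2,1,1,2,3$ uniformly over six consecutive intervals of length $1/6$. These intervals are the halves of $X=(\frac16,\frac12,\frac56)$, so the utilities are $5,2,5$ and every gap has mass $3$. By Lemma~\ref{lem:add}(b), candidates 1 and 3 gain at most $1$. Candidate 2 wins at most $3$ in an outer gap. As he moves from $x_1$ to $x_3$, his cell has constant length $1/3$, and its mass interpolates linearly between $3$, $2$ and $3$. So he too gains at most $1$.
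\end{proof}

The worst-case lower bound of $1/6$ is the case $m=3$ of Theorem~\ref{thm:lb}. Here is the matching algorithm.

\begin{theorem}\label{thm:6}
For three candidates, any bounded density and $\delta>0$, a $(\frac16+M\delta)$-equilibrium can be found with $O(\log(1/\delta))$ queries and operations.
\end{theorem}

\begin{proof}
Let $x_1=\Cut(0,\frac13)$ and $x_3=\Cut(0,\frac23)$. Reflecting if necessary, assume $R(x_1,x_3)\ge\frac16$. The function $R(\cdot,x_3)$ is $M$-Lipschitz and vanishes at $x_3$. Bisection therefore finds $x_2\ge x_1+\delta$ within $\delta$ of a point where it equals $\frac16$. That point is at distance at least $1/(6M)>2\delta$ from $x_3$, so the profile is legal. Now $|U_2^R-\frac16|\le M\delta$ and the four inner halves sum to $\frac13$, so each is at most $\frac16+M\delta$. All gaps are at most $\frac13$ and all utilities are at least $\frac16-M\delta$. Thus~\eqref{eq:crit} holds.
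\end{proof}

\section{Approximate Equilibria for $m$ Candidates}\label{sec:m}

\begin{theorem}\label{thm:ub}
For any bounded density and $M\delta\le\frac1{m+1}$, a $\frac1{m+1}$-equilibrium can be found with $m$ queries.
\end{theorem}

\begin{proof}
Take $x_k=\Cut(0,\frac k{m+1})$. Every gap has mass $\frac1{m+1}$, and hence length at least $\delta$. Apply Lemma~\ref{lem:add}(a).
\end{proof}

For the lower bound we use a smooth version of the logarithmic distribution of~\cite{BP}. For $N>0$, let
\begin{equation}\label{eq:log}
F(z)=\frac{\log(1+Nz)}{\log(1+N)},\qquad \gamma=\frac{\log2}{\log(1+N)} .
\end{equation}
The density is bounded, and $L(x,y)\le F(y)-F(y/2)\le\gamma$ for all $x\le y$. Up to mass $\gamma$, therefore, \emph{every gap is a single half}.

\begin{theorem}\label{thm:lb}
Let $m\ge3$. For the distribution~\eqref{eq:log}, every $\epsilon$-equilibrium has $\epsilon\ge\frac1{m+3}-2\gamma-M\delta$.
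\end{theorem}

\begin{proof}
Put $\epsilon'=\epsilon+2\gamma+M\delta$. For $k\ge2$ we have $U_k\le g_k+\gamma$, so by Lemma~\ref{lem:delete},
\[
\text{every gap of $X_{-k}$ has mass at most } g_k+\epsilon' .
\]
One gap of $X_{-k}$ has mass $g_{k-1}+g_k$, so $g_1,\dots,g_{m-1}\le\epsilon'$. Both outer gaps of $X$ are gaps of $X_{-2}$, so $g_0,g_m\le g_2+\epsilon'\le2\epsilon'$. Summing gives $1\le(m+3)\epsilon'$.
\end{proof}

Taking $N$ large and then $\delta$ small proves (iv), and completes the Main Theorem. The distribution depends on how close $\epsilon$ is to $1/(m+3)$, just as in~\cite{BP}. Theorem~7 there is worded in terms of one distribution, but its proof lets $\gamma\to0$, and its special case, Theorem~3, has the quantifiers of (iv).

\section{Approximate Equilibria for Three Candidates in a Variant}\label{sec:variant}

Now let $\delta=0$, and let candidates share a position, dividing its cell's votes equally. Gaps and halves are determined by the occupied points, and Lemma~\ref{lem:delete} holds with the same proof. A candidate who joins others receives at most the average of that position's two halves. He can approach the larger of them by standing just beside it. It therefore suffices to check moves to vacant points.

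\begin{theorem}\label{thm:7}
If three candidates may share positions, every bounded density has a $\frac17$-equilibrium. For $0<\eta<\frac12$, a $(\frac17+\eta)$-equilibrium can be found with $O(\log(M/\eta))$ queries and operations.
\end{theorem}

\begin{proof}
We use the same kinds of profile as~\cite{BP}, but choose among them differently. Count votes in sevenths, fix points $q_j$ with $F(q_j)=j$, and put
\[
s=2q_4-q_5,\qquad t=2q_3-q_2 .
\]
In the profile $(q_2,x,q_5)$, the middle cell contains $[q_3,q_4]$ exactly when $s\le x\le t$.

\paragraph{Case I: $s\le q_3$ or $t\ge q_4$.} By symmetry assume $s\le q_3$. Take $x_1=x_2=q_3$ and $x_3=2q_4-q_3\in(q_4,q_5]$. The utilities are $2,2,3$. The gaps of $X_{-1}$ and $X_{-2}$ are at most $3$, and those of $X_{-3}$ are at most $4$. Nobody gains more than $1$.

\medskip
In the other two cases the positions will be distinct, with $U_1,U_3\ge2$, all gaps at most $3$, and $U_2^L,U_2^R\le1$. By Lemma~\ref{lem:add}(b), only candidate 2 then needs checking.

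\paragraph{Case II: $q_3<s$, $t<q_4$ and $t<s$.} By symmetry assume $R(q_2,q_5)\ge\frac32$. Since $q_3<s$, we have $R(q_3,q_5)\le1$. Choose $x\in(q_2,q_3]$ with $R(x,q_5)=1$, and take $X=(q_2,x,q_5)$. Then $U_2^L\le1$ and $U_2\ge1$. No cell available to candidate 2 between $q_2$ and $q_5$ contains $[q_3,q_4]$, so each has mass at most $2$. The outer gaps also have mass $2$.

\paragraph{Case III: $q_3<s\le t<q_4$.} Here $R(s,q_5)\le1$ and $L(q_2,t)\le1$. Let $x=s$ if $L(q_2,s)\le1$. Otherwise choose $x\in[s,t]$ with $L(q_2,x)=1$.

If $R(x,q_5)\le1$, take $X=(q_2,x,q_5)$. The middle cell contains $[q_3,q_4]$, so $U_2\ge1$ and $U_1^R,U_3^L\le1$. Hence~\eqref{eq:crit} holds with $\epsilon=1$. If $R(x,q_5)>1$, then $x\neq s$, so $L(q_2,x)=1$. Take $X=(q_2,x,x_3)$ with $x_3=2\Cut(x,1)-x<q_5$. Then $U_2=2$ and $F(x_3)\ge4$, so every gap of $X_{-2}$ has mass at most $3$.

\medskip
The construction uses a constant number of queries and solves at most one equation, $R(x,q_5)=1$ or $L(q_2,x)=1$. Bisection on the stated interval solves it to within $\eta$ votes, which increases the bound on each gain by at most $\eta$.
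\end{proof}

The matching lower bound follows the case division of~\cite{BP}.

\begin{theorem}
If three candidates may share positions and $\epsilon<\frac17$, some bounded density has no $\epsilon$-equilibrium.
\end{theorem}

\begin{proof}
Use~\eqref{eq:log} with $N$ so large that $\epsilon'=\epsilon+2\gamma<\frac17$, and suppose $X$ is an $\epsilon$-equilibrium. Theorem~\ref{thm:lb} excludes three distinct positions. If all three coincide, Lemma~\ref{lem:delete} gives $\frac12\le\frac13+\epsilon$, which is false. So there is a pair, with utility $u$ each, and a lone candidate. The three gaps $g_0,g_1,g_2$ survive the deletion of one member of the pair, so each is at most $u+\epsilon+\gamma$.

If the pair is on the right, then $2u\le g_2+\gamma\le u+\epsilon'$, and so $1\le3(u+\epsilon')\le6\epsilon'$. If it is on the left, deleting the lone candidate gives $g_1+g_2\le g_2+\epsilon'$. Then $2u\le g_0+g_1\le u+2\epsilon'$, and so $1\le2(u+\epsilon')+\epsilon'\le7\epsilon'$. Both conclusions contradict $\epsilon'<\frac17$.
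\end{proof}

\section{A Tight Bound for $m$ Candidates}\label{sec:tight}

We return to distinct positions. We use Tarski's theorem~\cite{Tar}: an order-preserving map from a complete lattice to itself has a fixed point.

\begin{theorem}\label{thm:tight}
For $m\ge3$, any bounded density and any $\eta>0$, a $(\frac1{m+3}+\eta)$-equilibrium exists for all sufficiently small $\delta$.
\end{theorem}

\begin{proof}
Scale the total mass to $m+3$, and let $q_j$ be the first point with $F(q_j)=j$. We allow neighbours to coincide, in which case the two halves between them are empty. Call $x_1\le\dots\le x_n$ \emph{good} if $x_1=q_2$, $x_n\ge q_{m+1}$, all utilities are at least $1$, and all inner halves are at most $1$. Its gaps are then at most $2$, so~\eqref{eq:crit} holds with $\epsilon=1$. The masses of the halves are continuous in the positions, so coincident candidates can be separated at arbitrarily small cost. Thus a good profile with $n=m$ suffices.

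We twice use the following consequence of $\mu[q_2,q_{m+1}]=m-1$.
\begin{itemize}
\item[$(*)$] If $n\ge m$, $x_1=q_2$, $x_n=q_{m+1}$ and $U_2,\dots,U_{n-1}\ge1$, then $U_2,\dots,U_{n-1}\le2$ and $U_1^R,U_n^L\le1$.
\end{itemize}

\paragraph{Step 1: a greedy partition.} For $s\le t$, let
\[
E(s,t)=\max_{s\le y\le t}\big(L(s,y)+R(y,t)\big).
\]
This bounds the votes of a newcomer between candidates at $s$ and $t$. It is continuous and at most $\mu[s,t]$. Since $L$ is nonincreasing in its first argument and $R$ is nondecreasing in its second,
\begin{equation}\label{eq:inside}
L(x,y),\,R(x,y)\le E(s,t)\qquad\text{for } s\le x\le y\le t .
\end{equation}
Put $t_1=q_2$. For $2\le k\le m-1$, let $t_k\ge t_{k-1}$ be the first point with $E(t_{k-1},t_k)=1$, or let $t_k=1$ if there is none.

If $t_{m-1}\ge q_{m+2}$, no newcomer wins more than $1$ against the points $q_1,t_1,\dots,t_{m-1}$. This remains true after repeated points are replaced by arbitrary vacant ones, and Lemma~\ref{lem:add}(a) proves the theorem.

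So assume $t_{m-1}<q_{m+2}$. Each $J_k=[t_{k-1},t_k]$ then has $E(t_{k-1},t_k)=1$, attained at some $y_k\in J_k$. In particular $\mu(J_k)\ge1$, so $F(t_{m-1})\ge m$. The point $b=\max(t_{m-1},q_{m+1})$ therefore satisfies
\begin{equation}\label{eq:b}
m+1\le F(b)<m+2,\qquad \mu[t_{m-1},b]\le1 .
\end{equation}

\paragraph{Step 2: a good profile with at least $m$ candidates.} Fix $v_1=q_2$ and $u_m=b$. Given $u_k,v_k\in J_k$ for $2\le k\le m-1$, define
\begin{align*}
\lambda_k&=\min\big(\{z\in J_k: L(v_{k-1},z)\ge1\}\cup\{t_k\}\big),\\
\rho_k&=\max\big(\{z\in J_k: R(z,u_{k+1})\ge1\}\cup\{t_{k-1}\}\big).
\end{align*}
These are nondecreasing in $v_{k-1}$ and $u_{k+1}$ respectively. Tarski's theorem on $\prod_k J_k^2$ gives a simultaneous solution of
\[
u_k=\min\big(\lambda_k,\max(y_k,\rho_k)\big),\qquad v_k=\max\big(\rho_k,\min(y_k,\lambda_k)\big).
\]
If $\rho_k\le\lambda_k$, then $u_k=v_k$ is the point of $[\rho_k,\lambda_k]$ closest to $y_k$, and we place one candidate there. Otherwise $u_k=\lambda_k<\rho_k=v_k$, and we place one at each point. We add end candidates at $q_2$ and $b$, for a total of $n\ge m$.

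All utilities are at least $1$. The end candidates receive this much from the outer gaps. Each candidate placed in $J_k$ is in one of three situations. He stands at $u_k=\lambda_k<t_k$, and his left half is at least $1$. Or he stands at $v_k=\rho_k>t_{k-1}$, and his right half is at least $1$. Or he stands at $u_k=v_k=y_k$, and receives at least $L(t_{k-1},y_k)+R(y_k,t_k)=1$.

All inner halves are at most $1$. Indeed, \eqref{eq:inside} and~\eqref{eq:b} give $L(v_{k-1},t_{k-1})\le1$ and $R(t_k,u_{k+1})\le1$. By continuity, $L(v_{k-1},\cdot)\le1$ on $[t_{k-1},\lambda_k]$, which contains $u_k$. Likewise $R(\cdot,u_{k+1})\le1$ on $[\rho_k,t_k]$, which contains $v_k$. Inequality~\eqref{eq:inside} bounds the halves between $u_k$ and $v_k$, and also $U_1^R$. Finally, $U_n^L\le1$ follows from~\eqref{eq:inside} if $b=t_{m-1}$, and from $(*)$ if $b=q_{m+1}$. So the profile is good.

\paragraph{Step 3: removing a surplus candidate.} Since $n-2\le\mu[q_2,b]<m$, either $n=m$ and we are done, or $n=m+1$. In the latter case, delete the last candidate. If $x_m\ge q_{m+1}$, the remaining profile is good.

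Otherwise move $x_m$ right to $q_{m+1}$, and consider $k=m-1,\dots,2$ in turn. If $R(x_k,x_{k+1})\le1$, stop. If not, move $x_k$ towards $x_{k+1}$ until $R(x_k,x_{k+1})=1$, and continue. Among candidates $2,\dots,m-1$, those who did not move have lost no votes, and their halves are still at most $1$. Those who moved have $U_k^R=1$. Hence $(*)$ applies. It gives $U_k^L\le1$ for those who moved, as well as $U_1^R,U_m^L\le1$. The profile is good.
\end{proof}

\section{Conclusion}

The bounds of Bhaskar and Pyne follow from comparing a profile with those that have one candidate more or one fewer. For bounded densities and distinct positions, Theorems~\ref{thm:lb} and~\ref{thm:tight} also determine the worst-case value as $\delta\to0$: it is $1/(m+3)$ for every $m\ge3$. Theorem~\ref{thm:tight} does not supersede Theorem~\ref{thm:ub}, since we do not know whether its guarantee can be reached with a number of queries polynomial in $m$ and $\log(M/\eta)$. We also leave open the worst-case value for four or more candidates who may share positions.

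\end{document}
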